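# The Tree Closure of Mixed-Integer Bipartite Covers Can Be Undecidable from Denominator Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bipartite graph, $I$ a set of its vertices, and $b$ a rational vector on its edges with least common denominator $k$. Let $S(G,I)$ consist of the real vectors $x$ with $x_i+x_j\ge b_{ij}$ on all edges and $x_i\in\mathbb Z$ for $i\in I$. Conforti conjectured that subtrees of $G$ determine $\operatorname{conv}S(G,I)$. Ferudun disproved this for every $k\ge3$ with two unicyclic families. We study the *tree closure*, which uses all finite trees that map homomorphically to $G$. It equals the hull if every component of $G-I$ has at most one cycle, so neither family survives. We determine its worst-case behaviour for every $k$. For $k\le2$ it equals the hull. For $k=3,4$ it is a polyhedron with an extended formulation of linear size, but it can exceed the hull, already with two independent cycles. For every $k\ge5$ there is a fixed instance for which membership in the tree closure is undecidable. Moreover, if trees are replaced by arbitrary graphs mapping to $G$, then for each fixed $k\ge3$ some instances require treewidth linear in the order of $G$.

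## 1 Introduction

An *instance* consists of a bipartite graph $G=(U\cup V,E)$, a set $I\subseteq U\cup V$ and a vector $b\in\mathbb Q^E$. Its mixed-integer covers are the points of

$$S(G,I)=\{x\in\mathbb R^{U\cup V}: x_i+x_j\ge b_{ij}\ (ij\in E),\ x_i\in\mathbb Z\ (i\in I)\}.$$

Vertices in $I$ are *integral* and the rest are *continuous*. The *denominator* of the instance is the least positive integer $k$ with $kb$ integral. The hull of $S(G,I)$ has an extended formulation of size polynomial in $k$ and the size of $G$ [CDEW09, CWZ10]. Zambelli [Zam26] recently showed that linear optimization over $S(G,I)$ takes strongly polynomial time. He lists a description of the hull in the original variables as an open problem.

Conforti [Con08] proposed such a description: the intersection of the hulls of those subtrees of $G$ whose integral vertices are their leaves. He noted that the case $k=2$ follows from [CGZ07]. Ferudun [Fer26] refuted the conjecture for every $k\ge3$ with two families of unicyclic graphs. His first family ceases to be a counterexample when an integral vertex is split into copies. His second is designed to survive this. It is *normalised*, meaning that each integral vertex is a leaf adjacent to a continuous vertex.

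Continuous vertices can be copied too, and the resulting relaxations are still valid. A *graph over $G$* is a finite graph $H$ with a homomorphism $h:H\to G$. Give the edge $ij$ of $H$ the right-hand side $b_{h(i)h(j)}$, and put

$$R(H,h)=\{x\in\mathbb R^{U\cup V}: x\circ h\in\operatorname{conv}S(H,h^{-1}(I))\}.$$

This is a rational polyhedron containing $S(G,I)$. The *tree closure* $\operatorname{TC}(G,I)$ is the intersection of the sets $R(T,h)$ over all trees $(T,h)$ over $G$. These include all subtrees of $G$, and all subtrees of graphs obtained from $G$ by splitting vertices. So the following is a much weaker form of Conforti's conjecture.

**Question 1.1.** Is $\operatorname{conv}S(G,I)=\operatorname{TC}(G,I)$?

Ferudun's two families do not settle this question. We show that the answer is negative for every $k\ge3$, and that a second threshold lies between $k=4$ and $k=5$.

**Theorem 1.2.**

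- (a) *If $k\le2$, or if every component of $G-I$ has at most one cycle, then $\operatorname{TC}(G,I)=\operatorname{conv}S(G,I)$.*
- (b) *If $k\le4$, then $\operatorname{TC}(G,I)$ is a rational polyhedron with an explicit extended formulation of size $O(|V(G)|+|E|)$. Membership can be decided in polynomial time.*
- (c) *For every $k\ge3$ there is a connected normalised instance with denominator $k$ and $|E|=|V(G)|+1$ such that $\operatorname{TC}(G,I)\ne\operatorname{conv}S(G,I)$.*
- (d) *For every $k\ge5$ there is a normalised instance with denominator $k$ such that no algorithm decides whether a given rational point lies in $\operatorname{TC}(G,I)$. This closure is not semialgebraic, and in particular it is not a polyhedron.*

By (a), the denominator and the number of cycles in (c) are best possible. By (b), so is the denominator in (d). The instance in (d) is fixed, and only the point varies.

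Ferudun [Fer26, Section 6] asks whether another family of small subgraphs, such as those with at most one cycle, describes the hull. The next theorem excludes every family of sublinear treewidth, even when vertices may be copied.

**Theorem 1.3.** *For every $k\ge3$ there are a constant $c_k>0$ and arbitrarily large normalised instances with denominator $k$ with the following property. Some point outside $\operatorname{conv}S(G,I)$ lies in $R(H,h)$ for every graph $(H,h)$ over $G$ of treewidth at most $c_k|V(G)|$.*

This is optimal up to the constant, because $H=G$ gives the hull.

Several tools come from elsewhere. The link between homomorphisms from trees and arc consistency is classical for finite domains [HNZ96, FV98]. The proof of Theorem 1.3 follows the expansion method for width lower bounds [BW01], with a submodular closure operator of the kind used in [Hru93]. Monniaux [Mon19, Mon26] proved that the existence of polyhedral invariants for programs is undecidable. From [Mon19] we borrow the idea of keeping a computation on a parabola, where convex combinations create no false configurations.

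## 2 Preliminaries

Throughout, $[k]=\{1,\dots,k\}$, and $z(K)=\sum_{t\in K}z(t)$ for $z\in\mathbb R^k$ and $K\subseteq[k]$.

### 2.1 Liftings

Here $k$ may be any positive integer with $kb$ integral, so one $k$ serves for all graphs over $G$. Fix a point $x$. A *profile* at a vertex $i$ is a vector $\mu\in\mathbb R^k$ with mean $x_i$, required to be constant if $i\in I$. We extend it to $\mathbb Z$ by $\mu(t+k)=\mu(t)+1$, and call it *monotone* if the extension is nondecreasing. Profiles $\mu_i,\mu_j$ at the ends of an edge are *compatible* if

$$\mu_i(t)+\mu_j(t')\ge0\qquad\text{whenever } t+t'=k+1-kb_{ij}.\tag{1}$$

These are $k$ inequalities, one for each $t\in[k]$. A *lifting* of $x$ is a choice of profiles that are compatible on every edge.

The next statement is the extended formulation of [CDEW09] and [CWZ10, Theorem 3]; see also [Fer26, Section 5]. We recall the proof in our notation.

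**Proposition 2.1.** *Every point of $\operatorname{conv}S(G,I)$ has a lifting by monotone profiles. Every point that has a lifting lies in $\operatorname{conv}S(G,I)$.*

*Proof.* The points $x\in S(G,I)$ with $kx$ integral generate the hull [Fer26, Lemma 5.2]. For such a point, $\mu_i(t)=\lfloor x_i+(t-1)/k\rfloor$ is a monotone profile. Since $\mu_i(t)\ge x_i+(t-k)/k$, the left side of (1) is an integer greater than $-1$. Taking convex combinations proves the first claim.

After a change of sign on $V$, the inequalities (1) and the constancy conditions are difference constraints with integral right-hand sides. So their solution set is the convex hull of its integral points. Summing (1) over $t\in[k]$ gives $kx_i+kx_j-kb_{ij}\ge0$. Hence the means of an integral solution form a point of $S(G,I)$. $\square$

### 2.2 Consistent families

A *system* has finitely many variables $v$, each with a domain $Z_v$, and finitely many constraints. A constraint is a relation $R$ imposed on a tuple $(v_1,\dots,v_n)$ of variables, possibly with repetitions.

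A *consistent family* is a choice of nonempty sets $A_v\subseteq Z_v$ such that, for every constraint and every position $j$, each element of $A_{v_j}$ is the $j$-th entry of a tuple in $R\cap(A_{v_1}\times\dots\times A_{v_n})$. The other entries of such a tuple are its *partners*. Entries that belong to a repeated variable need not agree.

Consider a tree whose vertices are variables and whose edges are binary constraints, with $n$ distinguished vertices that have the domains $Z_{v_1},\dots,Z_{v_n}$. It *defines* $R$ if a tuple of values at these vertices lies in $R$ exactly when it extends to a solution on the tree. To *substitute* the tree for the constraint, we identify the distinguished vertices with $v_1,\dots,v_n$ and add the others as new variables.

**Lemma 2.2.** *A substitution changes neither the existence of a solution nor the existence of a consistent family.*

*Proof.* This is clear for solutions. Given a consistent family of the new system, start from any element of $A_{v_j}$ and choose partners outwards along the tree. This produces the required tuple of $R$.

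Conversely, take a consistent family of the old system, and consider the solutions on the tree whose distinguished values lie in $A_{v_1},\dots,A_{v_n}$. Give each new variable all the values it takes in these solutions. Every value at every vertex of the tree then occurs in such a solution, and so it has partners. $\square$

The *lifting system* of $x$ has the vertices of $G$ as variables, their sets of profiles as domains, and one binary constraint (1) for each edge.

**Lemma 2.3.** *A point $x$ lies in $\operatorname{TC}(G,I)$ if and only if its lifting system has a consistent family. In that case the family can be chosen to consist of compact convex sets.*

*Proof.* Given a consistent family and a tree $(T,h)$ over $G$, choose partners outwards from a root. This lifts $x\circ h$, so $x\in R(T,h)$.

Conversely, let $x\in\operatorname{TC}(G,I)$. For a rooted tree $T$ over $G$, let $A(T)$ be the set of root profiles in monotone liftings of $x\circ h$. It is compact and convex, and it is nonempty by Proposition 2.1. If the roots of $T$ and $T'$ have the same image, gluing the roots gives a tree with the set $A(T)\cap A(T')$. By compactness, the intersection $A_i$ of the sets $A(T)$ over all trees with root mapped to $i$ is nonempty.

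Let $\mu\in A_i$ and $ij\in E$. To any tree $T$ with root mapped to $j$ we can attach a new root mapped to $i$. Hence the profiles in $A(T)$ compatible with $\mu$ form a nonempty compact set. By gluing, these sets have the finite intersection property. So $\mu$ has a partner in $A_j$. $\square$

### 2.3 Cells

A *cell* is a bounded set of the form

$$Z=\{z\in\mathbb R^k: z([k])=c,\ z(K)\ge c_K\ (K\in\mathcal K)\},$$

where $\mathcal K$ is a family of nonempty proper subsets of $[k]$. As the total is fixed, upper bounds and equations on sums $z(K)$ can also be written in this form. Cells are preserved by translation, negation and permutation of coordinates.

## 3 One cycle and small denominators

*Proof of Theorem 1.2(a).* Let $x\in\operatorname{TC}(G,I)$, and take a compact convex consistent family $(A_i)$. We construct a lifting.

Suppose that $k\le2$. Let $m_i(t)$ and $M_i(t)$ be the minimum and maximum of $\mu(t)$ on $A_i$. Each $A_i$ is a segment or a point, with midpoint $(m_i+M_i)/2$. For every inequality (1), consistency gives $m_i(t)+M_j(t')\ge0$ and $M_i(t)+m_j(t')\ge0$. So the midpoints form a lifting.

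Now suppose that every component of $G-I$ has at most one cycle. For $i\in I$ the set $A_i$ is a single point. Thus any choice of profiles from the family is compatible on all edges meeting $I$, and we may treat the components of $G-I$ separately. In a tree component we choose partners outwards from a root.

In a component with a cycle of length $L$, walk around the cycle forever and choose successive partners $\nu^0,\nu^1,\dots$. For $0\le l\le L$ put

$$\bar\nu^l=\frac1N\sum_{n=0}^{N-1}\nu^{nL+l}.$$

These averages lie in the respective sets $A_i$, consecutive ones are compatible, and $\bar\nu^L-\bar\nu^0=(\nu^{NL}-\nu^0)/N$ tends to zero. A convergent subsequence gives compatible profiles on the cycle. We extend them outwards to the rest of the component. $\square$

Part (b) rests on a property of cells in low dimension.

**Lemma 3.1.** *Let $k\le4$ and let $Z\subseteq\mathbb R^k$ be a nonempty cell. If $y(K)\le\max_{z\in Z}z(K)$ for all $K\subseteq[k]$, then $y\le z$ for some $z\in Z$.*

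*Proof.* It suffices to show that every facet normal $w\ge0$ of the full-dimensional polyhedron $Z-\mathbb R^k_+$ is a multiple of a $0/1$ vector. Let $J$ be the support of $w$, and let $F$ be the face of $Z$ that maximises $w$. The facet is $F-\operatorname{cone}\{e_t:t\notin J\}$, so the projection of $F$ to $\mathbb R^J$ has dimension $|J|-1$.

The case $|J|=1$ is trivial. If $|J|=k$, then $\dim F=k-1$ and $w$ is constant. If $|J|=k-1$, then $\dim F\ge k-2$. The affine hull of $F$ is then given by the total and at most one equation $z(K)=c_K$. So $w$ takes at most two values, and one of them is zero.

There remains the case $k=4$, $|J|=2$. Some edge of $F$ has a direction $d$ that is nonzero on $J$. This direction is determined by equations $d([4])=d(K)=d(K')=0$, and by complementing we may assume $|K|,|K'|\le2$. If one of the two sets is a singleton, then $d$ is a multiple of some $e_t-e_{t'}$. Otherwise the sets share exactly one element, and $d$ is a multiple of a permutation of $(1,-1,-1,1)$. In both cases the nonzero entries of $d$ have equal absolute values. So $w^\top d=0$ forces the two positive entries of $w$ to be equal. $\square$

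*Proof of Theorem 1.2(b).* For an ordered edge $(i,j)$, write (1) as $\mu_i+\Phi_{ij}(\mu_j)\ge0$. Here $\Phi_{ij}(\mu)(t)$ equals $\mu(\pi(t))$ plus a constant depending on $t$, for a permutation $\pi$ of $[k]$. Put $K^*=[k]\setminus\pi(K)$. Over any set of profiles at $j$, minimising $\mu(K^*)$ is the same as maximising $\Phi_{ij}(\mu)(K)$.

Introduce a profile $\mu_{i,K}$ at $i$ for every vertex $i$ and every $K\subseteq[k]$. Impose

$$\mu_{i,K}(K)\le\mu_{i,K'}(K),\qquad \mu_{i,K}(K)+\Phi_{ij}(\mu_{j,K^*})(K)\ge0\tag{2}$$

for all $i,K,K'$ and all ordered edges $(i,j)$. This is a linear system in $x$ and the profiles, of size $O(|V(G)|+|E|)$. We claim that it projects onto $\operatorname{TC}(G,I)$.

If $x\in\operatorname{TC}(G,I)$, take a compact consistent family and let $\mu_{i,K}$ minimise $\mu(K)$ on $A_i$. The first inequality in (2) is immediate. The second holds because $\mu_{i,K}$ has a partner in $A_j$.

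Conversely, given a solution of (2), let $A_i$ be the set of profiles $\mu$ at $i$ with $\mu(K)\ge\mu_{i,K}(K)$ for all $K$. This is a cell containing every $\mu_{i,K}$. For $\mu\in A_i$ and every $K$ we have

$$-\mu(K)\le\Phi_{ij}(\mu_{j,K^*})(K).$$

Lemma 3.1, applied to $y=-\mu$ and the cell $\Phi_{ij}(A_j)$, gives a partner of $\mu$ in $A_j$. By Lemma 2.3, $x\in\operatorname{TC}(G,I)$. $\square$

## 4 Networks and their instances

All our examples are built from the following systems.

**Definition 4.1.** A *network* is a system whose variables, called *nodes*, have rational cells in $\mathbb R^k$ as domains, and whose constraints are *links*. A link of width $m$ joins two distinct nodes, with values $z$ and $z'$, and requires

$$z(r_j)+z'(r'_j)\ge\theta_j\qquad(j=1,\dots,m),\tag{3}$$

or the same with all $m$ inequalities reversed. The indices $r_j$ are distinct, and so are the $r'_j$. The rationals $\theta_j$ are the *thresholds*. We allow width one if $k\ge3$, and also width two if $k\ge5$.

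An edge of $G$ compares all $k$ coordinates of two profiles, whereas a link ignores most of them. The next lemma closes this gap.

**Lemma 4.2.** *Every link is defined by a path of even length, bounded in terms of $k$, whose inner vertices have cells as domains and whose edges require that adjacent values have a nonnegative sum in every coordinate.*

*Proof.* Consider first the form (3). Let $B$ bound the absolute values of the thresholds and of all coordinates in the two end cells.

The graph on the $m$-subsets of $[k]$ in which disjoint sets are adjacent is connected and not bipartite, because $2m<k$. So it has a walk $S_1,\dots,S_L$, with $L$ even, from $\{r_1,\dots,r_m\}$ to $\{r'_1,\dots,r'_m\}$ that visits every $m$-set at both an odd and an even position. Order each set as $S_l(1),\dots,S_l(m)$, with $S_1(j)=r_j$ and $S_L(j)=r'_j$.

Each $t\in[k]$ lies outside $S_l$ for some odd $l$ and for some even $l$. Hence we can choose, coordinate by coordinate, rational vectors $g^1,\dots,g^L$ with

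$$g^l(t)=0\ \ (t\in S_l),\qquad g^l(t)\ge3B\ \ (t\notin S_l),\qquad \sum_l(-1)^lg^l=0.$$

Put $o^0=0$ and $o^l=g^l-o^{l-1}$. Then $o^L=0$.

The path has values $z=z^0,z^1,\dots,z^L=z'$. For $0<l<L$, the domain of $z^l$ consists of the vectors

$$o^l+\sum_{j=1}^m\tau^l_j\,\bigl(e_{S_{l+1}(j)}-e_{S_l(j)}\bigr),\qquad |\tau^l_j|\le B,$$

translated by $-\sum_j\theta_je_{r'_j}$ when $l=L-1$. These domains are cells, since $S_l\cap S_{l+1}=\emptyset$.

Outside $S_l$, the inequality $z^{l-1}+z^l\ge0$ always holds, because $g^l\ge3B$ there. On the sets $S_l$, the edge inequalities read

$$z(r_j)\ge\tau^1_j\ge\dots\ge\tau_j^{L-1}\ge\theta_j-z'(r'_j).$$

They imply (3). If (3) holds, they are satisfied by $\tau^l_j=z(r_j)$.

For a reversed link, give each end node, with cell $Z$, a new neighbour with cell $-Z$. The totals add to zero, so this edge forces the new value to be the negative of the old one. Join the two new vertices by the path above, with thresholds $-\theta_j$. $\square$

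**Proposition 4.3.** *Let $k\ge3$. From a network one can compute a normalised instance with denominator $k$ and a rational point $x$ with the following properties.*

- (i) *$x\in\operatorname{conv}S(G,I)$ if and only if the network has a solution.*
- (ii) *$x\in\operatorname{TC}(G,I)$ if and only if the network has a consistent family.*
- (iii) *Up to an affine change of coordinates, the lifting system of $x$ arises by substituting a tree for each link and for the condition $z\in Z$ at each node. The sizes of these trees are bounded in terms of $k$.*
- (iv) *If only the thresholds vary, within a fixed bounded range, then the instance is fixed and $x$ is an affine function of the thresholds.*

*Proof.* Substitute the paths of Lemma 4.2. They have even length, so the resulting graph is bipartite. Choose a rational $B>0$ such that all cells now present lie in $[-B,B]^k$.

*Cells.* At a vertex with cell $Z$, keep only the equation $z([k])=c$ as the domain. For each inequality $z(K)\ge c_K$ attach a *test vertex* with value $y$, edge constraint $y+z\ge0$, and domain

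$$y([k])=-c_K+B(k-|K|),\qquad y\ge\ell,$$

where $\ell=-B$ on $K$ and $\ell=B$ elsewhere. Then $z(K)\ge-y(K)\ge c_K$. Conversely, for $z\in Z$ take $y=-z$ on $K$ and $y=B$ elsewhere, and increase one coordinate to reach the required total. So the test vertices together define the condition $z\in Z$.

*Profiles.* Declare all vertices so far continuous, and put $b=0$ on all edges so far. Let $\varepsilon=1/(2kB)$ and $\sigma(t)=(2t-k-1)/(2k)$. Represent a value $z$ at a vertex $i$ by

$$\mu(t)=\sigma(t)+\varepsilon z(t)\quad(i\in U),\qquad \mu(t)=\sigma(t)+\varepsilon z(k+1-t)\quad(i\in V).\tag{4}$$

Let $x_i$ be $\varepsilon/k$ times the total prescribed at $i$. Then (4) is a bijection from the vectors with that total to the profiles at $i$. Since $\sigma(t)+\sigma(k+1-t)=0$, the edge constraints become exactly (1).

*Lower bounds.* At a test vertex, the condition $y\ge\ell$ becomes $\mu\ge\lambda$, where $\lambda$ is the image of $\ell$ under (4). The choice of $\varepsilon$ gives

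$$\lambda(1)\le\dots\le\lambda(k)\le\lambda(1)+1.\tag{5}$$

For each $r\in[k]$ attach an integral leaf with right-hand side $(k+1-r)/k$ and $x$-coordinate $1-\lambda(r)$. On its edge, (1) says that $\mu(t)\ge\lambda(r)$ for $r\le t\le k$, and that $\mu(t)\ge\lambda(r)-1$ for $1\le t<r$. By (5), these conditions for all $r$ together are equivalent to $\mu\ge\lambda$.

The instance is normalised and has denominator $k$, and (iii) holds. Claims (i) and (ii) follow from Proposition 2.1 and Lemmas 2.2 and 2.3. For (iv), fix the bounds $B$ here and in Lemma 4.2 for the whole range. The thresholds then only translate cells. They therefore enter only the prescribed totals, and they do so affinely. $\square$

## 5 The counterexamples for $k\ge3$

**Definition 5.1.** Let $\Gamma$ be a cubic bipartite multigraph, with its edges properly coloured by $1,2,3$. The network $N(\Gamma,\theta)$ has a node with the cell $\operatorname{conv}\{e_1,e_2,e_3\}\subseteq\mathbb R^k$ for each vertex of $\Gamma$. An edge $vv'$ of colour $c$ carries the link $z_v(c)+z_{v'}(c)\ge\theta$.

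If $\Gamma$ has $n$ vertices, summing all links gives $n\ge3n\theta/2$. So there is no solution when $\theta>2/3$.

Let $\Theta$ consist of two vertices joined by three edges. The next lemma reflects a familiar fact: the infinite cubic tree can be oriented with all out-degrees equal to one, while a finite cubic graph cannot.

**Lemma 5.2.** *The network $N(\Theta,1)$ has the consistent family with $\{e_1,e_2,e_3\}$ at both nodes. Every consistent family of closed sets contains these three vectors at both nodes.*

*Proof.* On the link of colour $c$, the vector $e_c$ is a partner of every value. This proves the first claim.

In a closed consistent family, let $M$ be the largest coordinate of any vector at either node. A vector attaining $M$ has, among its first three coordinates, another one that is at most $(1-M)/2$. Its partner on the link of that colour has a coordinate at least $(1+M)/2$. Hence $M=1$, and some $e_c$ occurs. For $c'\ne c$, its only possible partner on the link of colour $c'$ is $e_{c'}$. Repeating this step gives all three vectors at both nodes. $\square$

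*Proof of Theorem 1.2(c).* Apply Proposition 4.3 to $N(\Theta,1)$. The point $x$ lies in the tree closure but not in the hull. The graph $G$ is a subdivision of $\Theta$ with trees attached, so it is connected and $|E|=|V(G)|+1$. $\square$

For Theorem 1.3 we take $\Gamma$ to be an expander. For a set $Y$ of nodes, let $e(Y)$ be the number of links inside $Y$. The function $\delta(Y)=|Y|-\theta e(Y)$ is submodular. A *solution on $Y$* assigns values to the nodes of $Y$ and satisfies the links inside $Y$.

**Lemma 5.3.** *Let $\theta>0$ and $F\subseteq F'$. If $\delta(Y)\ge\delta(F)$ whenever $F\subseteq Y\subseteq F'$, then every solution on $F$ extends to a solution on $F'$.*

*Proof.* Give each node of $F'\setminus F$ the supply $1$. Give each link that lies inside $F'$ but not inside $F$ the demand $\theta$, to be met by its ends in $F'\setminus F$. Let $J$ be a set of such links and $W$ the set of their ends outside $F$. Then

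$$\theta|J|\le\theta\bigl(e(F\cup W)-e(F)\bigr)\le|W|.$$

By the fractional form of Hall's theorem, all demands can be met. For a new node $v$, let $z_v(c)$ be the amount it sends to its link of colour $c$, and add any unused supply to $z_v(1)$. The old nodes contribute nonnegative amounts, so all links hold. $\square$

*Proof of Theorem 1.3.* There are arbitrarily large cubic bipartite graphs $\Gamma$ with second eigenvalue at most $2\sqrt2$ [MSS15]. Take one with $n\ge1024$ vertices. By the spectral bound on edge expansion [HLW06], a set $Y$ with $|Y|\le n/2$ has at least $(3-2\sqrt2)|Y|/2\ge|Y|/12$ outgoing edges. Hence $e(Y)\le35|Y|/24$. For $\theta=27/40$ this gives

$$\delta(Y)\ge|Y|/64\qquad(|Y|\le n/2).$$

Apply Proposition 4.3 to $N(\Gamma,\theta)$. Since $\theta>2/3$, the point $x$ lies outside the hull. Also $|V(G)|=O_k(n)$. It therefore suffices to show that $x\in R(H,h)$ whenever $H$ has a tree decomposition with bags of size at most $n/512$.

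For a set $X$ of at most $n/256$ nodes, let $\overline X$ minimise $\delta$ among the supersets of $X$ of size at most $n/2$, and subject to this let it be smallest. Then

$$|\overline X|\le64\,\delta(\overline X)\le64|X|\le n/4.$$

Let $X'\subseteq X$. The set $\overline{X'}\cup\overline X$ is a candidate for $\overline X$, so submodularity gives $\delta(\overline{X'}\cap\overline X)\le\delta(\overline{X'})$. Thus $\overline{X'}\subseteq\overline X$. By Lemma 5.3, every solution on $\overline{X'}$ extends to $\overline X$. Note that $\overline\emptyset=\emptyset$.

Every vertex of $G$ is a node or a new vertex of one of the trees in Proposition 4.3(iii). Call the node itself, or the one or two nodes to which that tree is attached, its *owners*. For each of these trees, and each admissible choice of values at its nodes, fix one extension to the tree. The values of the owners then determine a profile at each vertex of $G$.

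For a bag $\beta$ of the decomposition, let $X_\beta$ be the set of owners of the vertices in $h(\beta)$. Then $|X_\beta|\le n/256$. Root the decomposition, and choose a solution on $\overline{X_\beta}$ for the root bag by extending the empty solution. For a child $\beta'$ of a bag $\beta$, restrict the solution at $\beta$ to $\overline{X_\beta\cap X_{\beta'}}$ and extend it to $\overline{X_{\beta'}}$.

The bags containing a vertex of $H$ form a subtree, so they all give its owners the same values. Thus each vertex of $H$ receives one profile. Each edge of $H$ lies in a bag, so its profiles are compatible. This is a lifting of $x\circ h$, and Proposition 2.1 gives $x\in R(H,h)$. $\square$

## 6 The undecidable instance

Throughout this section $k\ge5$.

### 6.1 A system that simulates a counter machine

A two-counter machine has finitely many control states. A transition increments a counter, decrements a positive counter, or checks that a counter is zero. By [Min67, Chapter 14] there is a fixed machine, with initial state $q_0$ and final state $q_*$, for which it is undecidable whether given initial counter values lead to $q_*$. We may assume that it empties both counters before entering $q_*$.

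For a nonempty set $\Pi\subseteq\{2,3\}$, let $X_\Pi$ be the set of numbers $1/n$ such that all prime factors of the positive integer $n$ lie in $\Pi$. Put $X=X_{\{2,3\}}$, and encode the counter values $(i,j)$ by $s=2^{-i}3^{-j}\in X$. Each transition then has the following form: *if $\beta s\in X_\Pi$, move from $(q,s)$ to $(q',\alpha s)$*. For the counter belonging to the prime $p$, the parameters are these.

| transition | $\alpha$ | $\beta$ | $\Pi$ |
|---|---|---|---|
| increment | $1/p$ | $1$ | $\{2,3\}$ |
| decrement | $p$ | $p$ | $\{2,3\}$ |
| zero check | $1$ | $1$ | $\{2,3\}\setminus\{p\}$ |

The transition is enabled on $D=X_\Pi/\beta$, and both $D$ and $\alpha D$ are subsets of $X$. Let $W_q$ be the set of $s\in X$ such that $(q,s)$ leads to $(q_*,1)$ in zero or more steps. Membership in $W_{q_0}$ is undecidable.

We represent $s$ by the tangent $a\mapsto 2sa-s^2$ to the parabola $a\mapsto a^2$. A halting run will raise this tangent by a small positive amount. A false step will lose more than the rest of the run can gain.

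**Definition 6.1.** For $s_0\in X$, the system $\Sigma(s_0)$ has the following parts.

*Labels.* There is one variable, called a *label*, for each control state and for each of the three sets $\Pi$. Its values are the quadruples $(a,u,a',u')$ with

$$0\le a\le3,\quad 0\le a'\le1,\quad 0\le u'\le u\le10,\quad u'+2(a-a')\le u.\tag{6}$$

We call $(a,u)$ the *input* and $(a',u')$ the *output*. In addition we require

$$u'\ge2a'-1\ \text{ at each label }\Pi,\qquad u'\ge2a'-1+\tfrac1{16}\ \text{ at }q_*.\tag{7}$$

*Rules.* A *rule* $v\to(w_1,\alpha_1,\gamma_1),(w_2,\alpha_2,\gamma_2)$ is a ternary constraint on the labels $v,w_1,w_2$. It relates the output $(a',u')$ at $v$ to the inputs $(a_j,u_j)$ at $w_j$ by

$$a_1\ge\alpha_1a',\qquad a_2\ge\alpha_2a',\qquad \gamma_1u_1+\gamma_2u_2\le u'.\tag{8}$$

For each $\Pi$ and $p\in\Pi$, and for each transition, we include respectively

$$\Pi\to\Bigl(\Pi,p,\frac1{2p^2}\Bigr),\Bigl(\Pi,p,\frac1{2p^2}\Bigr),\qquad q\to\Bigl(q',\alpha,\frac1{9\alpha^2}\Bigr),\Bigl(\Pi,\beta,\frac8{9\beta^2}\Bigr).$$

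*Start.* Add a copy of $N(\Theta,1)$ with cells and thresholds multiplied by $10$. Relate the value $z$ at one of its nodes to the input $(a,u)$ at $q_0$ by the binary constraint

$$2a\ge2s_0-z(1),\qquad u\le s_0^2+z(1).\tag{9}$$

Every rule satisfies

$$0<\alpha_j\le3,\qquad 0<\gamma_j\le1,\qquad \gamma_1\alpha_1^2+\gamma_2\alpha_2^2=1.\tag{10}$$

**Lemma 6.2.** *If $s_0\in W_{q_0}$, then $\Sigma(s_0)$ has no consistent family.*

*Proof.* Suppose that $(A_v)$ is one. The domains are compact and the relations are closed, so we may replace each set by its closure.

For $0<s\le1$, say that $(v,s)$ has *margin* $\eta$ if $u'\ge2sa'-s^2+\eta$ holds throughout $A_v$. A convex combination of the inequalities $u\ge u'$ and $u\ge u'+2(a-a')$ gives $u\ge u'+2s(a-a')$. So in this case the inputs also satisfy $u\ge2sa-s^2+\eta$.

Consider a rule at $v$, and suppose that $\alpha_js\le1$ and that $(w_j,\alpha_js)$ has margin $\eta_j$ for $j=1,2$. Any element of $A_v$ has partners satisfying (8). By (10),

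$$u'\ge\sum_j\gamma_j\bigl(2\alpha_js\,a_j-\alpha_j^2s^2+\eta_j\bigr)\ge2sa'-s^2+\sum_j\gamma_j\eta_j.$$

Hence $(v,s)$ has margin $\gamma_1\eta_1+\gamma_2\eta_2$.

By (7), the pair $(\Pi,1)$ has margin $0$. By induction, so does $(\Pi,s)$ for every $s\in X_\Pi$. Also $(q_*,1)$ has margin $1/16$. Working backwards along the run, we find that $(q_0,s_0)$ has a margin $\eta>0$.

By Lemma 5.2, the family contains a value $z$ with $z(1)=0$. Its partner under (9) has $a\ge s_0$ and $u\le s_0^2$. But the margin gives $u\ge2s_0a-s_0^2+\eta>s_0^2$, a contradiction. $\square$

For the converse we use the functions $f_v(a)=a^2+d_v(a)$ on $[0,3]$, where

$$d_\Pi(a)=-\operatorname{dist}(a,X_\Pi)^2,\qquad d_q(a)=\sup\Bigl(\{0\}\cup\Bigl\{\frac{s^4}{16}-(a-s)^2:s\in W_q\Bigr\}\Bigr).$$

**Lemma 6.3.** *These functions have the following properties.*

- (i) *$0\le f_v\le10$ and $f_v(0)=0$. Moreover $f_q(s)=s^2$ for $s\in X\setminus W_q$.*
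- (ii) *$f_v(a)\ge f_v(1)+2(a-1)$ for $1\le a\le3$.*
- (iii) *$f_\Pi(a)\ge2a-1$ and $f_{q_*}(a)\ge2a-1+\frac1{16}$.*
- (iv) *For every rule and every $a\in[0,1]$, $f_v(a)\ge\gamma_1f_{w_1}(\alpha_1a)+\gamma_2f_{w_2}(\alpha_2a)$.*

*Proof.* The distance from $1/n$ to any other unit fraction is at least $1/(n(n+1))$. Hence

$$|s-\tilde s|\ge s^2/2\qquad\text{for distinct }s,\tilde s\in X.\tag{11}$$

It follows that $d_q$ vanishes on $X\setminus W_q$. It also vanishes at $0$, and $0\le d_q\le1/16$. Since $0$ is a limit point of $X_\Pi$, we have $-a^2\le d_\Pi(a)\le0$. This proves (i).

Claim (ii) says that $d_v(a)\ge d_v(1)-(a-1)^2$. For $v=\Pi$ this is an equality. For $v=q$ it follows from the term $s=1$ if $1\in W_q$, and from $d_q(1)=0$ otherwise. Claim (iii) holds because $1\in X_\Pi$ and $1\in W_{q_*}$.

By (10), it suffices to prove (iv) with $d$ in place of $f$. For a rule at $\Pi$, the right side is $-\operatorname{dist}(a,X_\Pi/p)^2$. This is at most $d_\Pi(a)$, because $X_\Pi/p\subseteq X_\Pi$.

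For the rule of a transition, put $y=\alpha a$. The right side equals

$$\Delta=\frac{d_{q'}(y)-8\operatorname{dist}(y,\alpha D)^2}{9\alpha^2}.$$

If $d_{q'}(y)=0$, then $\Delta\le0\le d_q(a)$. Otherwise some $s'\in W_{q'}$ has $|y-s'|<s'^2/4$. By (11), every other point of $X$ is farther than $s'^2/4$ from $y$. So $s'$ is the unique nearest point of $X$ to $y$. In particular only one $s'$ qualifies, and $d_{q'}(y)=s'^4/16-(y-s')^2$.

*Case $s'\notin\alpha D$.* Then $\operatorname{dist}(y,\alpha D)^2\ge s'^4/16\ge d_{q'}(y)$, so again $\Delta\le0$.

*Case $s'=\alpha s$ with $s\in D$.* Then $s\in W_q$ and $\operatorname{dist}(y,\alpha D)=|y-s'|$. Since $\alpha\le3$,

$$\Delta=\frac{\alpha^2}{9}\cdot\frac{s^4}{16}-(a-s)^2\le d_q(a).\qquad\square$$

**Lemma 6.4.** *If $s_0\in X\setminus W_{q_0}$, then $\Sigma(s_0)$ has a consistent family.*

*Proof.* At a label $v$, let $A_v$ consist of all quadruples that satisfy (6) and $u'\ge f_v(a')$. They satisfy (7) by Lemma 6.3(iii). By Lemma 6.3(i), $A_v$ contains $(0,0,0,0)$ and $(0,10,0,10)$. For each $a\in[0,3]$ it also contains an element with input $(a,f_v(a))$: take $a'=\min\{a,1\}$ and $u'=f_v(a')$, and use Lemma 6.3(ii). At the two nodes of $\Theta$ take $\{10e_1,10e_2,10e_3\}$, which is consistent on their links by Lemma 5.2.

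Consider a rule. Given an element of $A_v$ with output $(a',u')$, choose at $w_j$ an element with input $(\alpha_ja',f_{w_j}(\alpha_ja'))$. Then (8) holds by Lemma 6.3(iv). Given an element of $A_{w_1}$, choose $(0,10,0,10)$ at $v$ and $(0,0,0,0)$ at $w_2$. Then (8) holds because $\gamma_1\le1$. The position $w_2$ is symmetric.

Finally, consider (9). Since $f_{q_0}(s_0)=s_0^2$, the set $A_{q_0}$ contains an element with input $(s_0,s_0^2)$. It is a partner of every $z$. Conversely, $z=10e_1$ is a partner of every element of $A_{q_0}$. $\square$

### 6.2 Five coordinates suffice

It remains to turn $\Sigma(s_0)$ into a network. We list only the first five coordinates of a node; any others are fixed at zero. The symbol $*$ denotes the value that makes the total zero.

**Lemma 6.5.** *Suppose that some nodes of a network carry extra constraints $\rho z(r)+\rho'z(r')\le0$, with $r\ne r'$ and positive rationals $\rho,\rho'$. These constraints can be replaced by further nodes, links and cell inequalities, without changing whether a consistent family exists.*

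*Proof.* Scale $\rho,\rho'$ to integers and use induction on $\rho+\rho'$. If $\rho=\rho'$, add the inequality to the cell. Otherwise assume $\rho>\rho'$, and let $B$ bound the absolute values of the coordinates of $z$. Attach a new node with the values

$$y=(-\xi,\,-\xi',\,\xi,\,\xi+\xi',\,-\xi),\qquad|\xi|,|\xi'|\le B.$$

These form a cell, given by the bounds, the total zero, and $y(\{1,3\})=y(\{1,2,4\})=0$. Join it to $z$ by the link $z(r)+y(1)\le0$, $z(r')+y(2)\le0$, and impose

$$(\rho-\rho')\,y(3)+\rho'\,y(4)\le0.$$

These conditions say that $z(r)\le\xi$, $z(r')\le\xi'$ and $\rho\xi+\rho'\xi'\le0$. So they define the original constraint, and Lemma 2.2 applies. The new extra constraint has a smaller sum of coefficients. $\square$

**Lemma 6.6.** *One can compute a network that has a consistent family if and only if $\Sigma(s_0)$ does. It depends on $s_0$ only through two thresholds, which equal $2s_0$ and $-s_0^2$.*

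*Proof.* Store the value of a label as $(2a,-u,-2a',u',*)$. Then (6) and (7) are bounds on sums of coordinates, so the domain is a cell. The input occupies coordinates $1,2$ and the output occupies coordinates $3,4$.

A *wire* from an output $(a',u')$ of one node to the input $(a,u)$ of another is the link of width two

$$-2a'+2a\ge0,\qquad u'-u\ge0.$$

We use two further kinds of nodes, with all their parameters in $[0,10]$.

- A *splitter* has the values $(2a,-u,-2a,u_1,u_2)$ with $u=u_1+u_2$. They form a cell, given by the bounds, $z(\{1,3\})=0$ and the total zero. Its input is $(a,u)$. Its outputs are $(a,u_1)$ on coordinates $3,4$ and $(a,u_2)$ on coordinates $3,5$.
- An *$(\alpha,\gamma)$-scaler* has the values $(2a,-u,-2a',u',*)$ with $a'\ge\alpha a$ and $\gamma u'\le u$. These two conditions read $\alpha z(1)+z(3)\le0$ and $z(2)+\gamma z(4)\le0$, so Lemma 6.5 covers them.

For a rule, wire the output of $v$ to a new splitter. Wire the $j$-th output of the splitter to a new $(\alpha_j,\gamma_j)$-scaler, and the output of that scaler to $w_j$. Chaining the inequalities gives (8).

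Conversely, suppose that (8) holds. Give the splitter the input $(a',u')$, and split $u'$ into $\gamma_1u_1$ and $u'-\gamma_1u_1$. Give the $j$-th scaler the corresponding input and the output $(a_j,u_j)$. All conditions then hold. So this tree defines the rule.

For (9), add a node with the values $(-\lambda,\lambda,\lambda,-\lambda,0)$, where $0\le\lambda\le10$. These form a cell. Join it to $z$ by the link $z(1)-\lambda\ge0$. Using its coordinates $2,3$, join it to $q_0$ by the link

$$\lambda+2a\ge2s_0,\qquad\lambda-u\ge-s_0^2.$$

This path defines (9). Lemmas 2.2 and 6.5 complete the proof. $\square$

*Proof of Theorem 1.2(d).* Apply Proposition 4.3 to the network of Lemma 6.6. We obtain one instance and a point $x(s)$ whose coordinates are polynomials in $s$, of degree at most two and with rational coefficients. By Lemmas 6.2 and 6.4,

$$x(s)\in\operatorname{TC}(G,I)\iff s\notin W_{q_0}\qquad(s\in X).$$

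So membership in $\operatorname{TC}(G,I)$ is undecidable.

If the closure were semialgebraic, then $\{s\in[0,1]:x(s)\in\operatorname{TC}(G,I)\}$ would be a finite union of points and intervals. As $X$ accumulates only at $0$, the set $W_{q_0}$ would be finite or cofinite in $X$. It would then be decidable, a contradiction. $\square$

## 7 Concluding remarks

**Status in terms of $k$.** The tree closure equals the hull for all instances of denominator $k$ exactly when $k\le2$. It is a polyhedron for all such instances exactly when $k\le4$. At the same threshold, its membership problem passes from polynomial to undecidable.

**Size of certificates.** A point outside the tree closure is cut off by one finite tree, and each tree can be tested by linear programming. For the instance of Theorem 1.2(d), no computable function of the encoding length of the point bounds the size of the smallest such tree. Otherwise we could decide membership by trying all trees up to that size. In contrast, the hull of this instance is a fixed rational polyhedron.

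**Graphs with one cycle.** If $x\in\operatorname{TC}(G,I)$ and $(H,h)$ is a graph over $G$, then $x\circ h$ lies in the tree closure of $H$, because trees over $H$ are trees over $G$. By Theorem 1.2(a), graphs over $G$ with at most one cycle therefore add nothing to the tree closure. So the instance of Theorem 1.2(c) already rules out the family suggested in [Fer26].

**Scope and verification.** The undecidability result concerns the tree closure. Conforti's original intersection has finitely many terms and is always a polyhedron. The case $k=2$ of Theorem 1.2(a) also follows from Conforti's remark on [CGZ07], and we claim no novelty for it. We have not determined whether the additional instance $N$ of [Fer26, Remark 5.4], whose continuous part is $K_{2,3}$, is a counterexample to Question 1.1. The contents of [Con08] and the numbering of [CWZ10] are quoted as reported in [Fer26]. All proofs above are by hand, and no computer checks were made.
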